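\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ltwo}{\mathbf{L}_{2}}
\newcommand{\Ltwoe}{\mathbf{L}_{2e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The converse of the passivity theorem for recurrent nonlinear systems, and exact conditions for causal input-output maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a converse passivity theorem for nonlinear systems. Call a causal input-output map recurrent if, once its input is switched off, it keeps coming arbitrarily close to responding as it did initially. For such a system, the worst-case closed-loop $\Ltwo$-gain from an input disturbance to the output, over all passive (possibly time-varying) environments, equals the reciprocal of the output passivity index, and the worst case is attained. Thus finite gain with each passive environment forces output strict passivity, without any uniform bound being assumed. Moreover, one fixed first-order linear time-varying lossless environment is a worst case for all time-invariant systems at once. This yields a state space converse theorem for zero-state detectable input-affine systems with bounded unforced motions. Without recurrence passivity is not necessary, even for controllable mechanical systems or linear time-varying systems. We give the exact conditions that replace it for arbitrary causal maps.
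\end{abstract}

\section{Introduction}

The {\it passivity theorem} guarantees that an output strictly passive system remains stable in feedback with any passive environment; see e.g.\ \cite{Sch17}. It requires neither linearity nor time-invariance. This paper deals with its {\it converse}: must a system that is stable with every passive environment be passive itself? The question matters in robotics, where a positive answer would make passivity at the interaction port a design constraint that cannot be avoided. The systems in that application are nonlinear, and they usually have no direct feedthrough.

For linear time-invariant systems the answer is well understood, starting with the scalar case in \cite{CH88}. Khong and van der Schaft \cite{KS18} used the S-procedure to formulate three converse theorems for systems $G+\Delta$, with $G$ linear time-invariant and $\Delta$ linear passive, assuming a gain bound that is uniform in the environment. Khong and Kao \cite{KK21,KK22} obtained uniform and non-uniform versions when both systems are linear time-invariant. Nonlinear time-invariant versions were stated in the preliminary paper \cite{KS17}, but were not retained in \cite{KS18}. Cyrus and Lessard \cite{CL21} treat nonlinear relations, and point out that their worst-case environment is in general not causal. Stramigioli \cite{Str15} constructs passive environments that extract arbitrarily much energy from a non-passive system; a full state space converse is listed as an open problem in \cite{KS18}.

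More is known about the nonlinear {\it small-gain} theorem. Necessity results under fading memory are due to Shamma and Zhao \cite{Sha91,SZ93}. Freeman \cite{Fre04} showed that for general systems the small-gain condition is not necessary, and that it becomes so when the gain is replaced by a weaker conditional gain. Under the scattering transformation such results correspond to {\it strict} passivity. They do not distinguish {\it output} strictly passive systems, whose scattering gain is typically exactly one, from merely passive ones.

In Section~\ref{sec:main} we prove the converse theorem, in three versions, for nonlinear systems that are {\it recurrent} (Definition~\ref{def:rec}). The main version, Theorem~\ref{thm:main}, concerns output strict passivity. It uses causal environments, assumes no uniformity, and gives the exact worst-case gain. We also show that for time-invariant systems, recurrent or not, the whole class of passive environments can be replaced by a {\it single} first-order linear time-varying lossless system, which does not depend on the given system (Theorem~\ref{thm:univ}). A state space theorem follows for zero-state detectable input-affine systems with bounded unforced motions. A mechanical example shows that controllability cannot take the place of detectability.

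Section~\ref{sec:general} drops recurrence and gives necessary and sufficient conditions for arbitrary causal maps. For linear time-varying systems with disturbances at both inputs, the condition is finite gain together with strict passivity on each piece of a finite partition of the time axis. This settles that case for the class $G+\Delta$, and shows that the necessity statements of \cite{KS18} do not hold for general time-varying $\Delta$. Section~\ref{sec:concl} concludes.

\section{Preliminaries}

We work in the framework of \cite{KS18,Sch17}. Signals are $\Real^m$-valued functions on $[0,\infty)$, with $m$ fixed. The square-integrable ones form $\Ltwo$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and the locally square-integrable ones form $\Ltwoe$. Let $P_T$ denote truncation to $[0,T]$, with $P_\infty=I$, and $S_\tau$ the right shift by $\tau$. Put $\ip{v}{w}_T:=\int_0^T v^\top w\,dt$ and $\|v\|_T:=\|P_Tv\|$.

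A {\it system} is a map $\Sigma:\Ltwoe\to\Ltwoe$ with $\Sigma(0)=0$ which is causal, that is, $P_T\Sigma P_T=P_T\Sigma$ for all $T$. It is {\it time-invariant} if it commutes with all $S_\tau$, and {\it bounded} if it maps $\Ltwo$ into $\Ltwo$. It has {\it finite gain} if $\|\Sigma(u)\|_T\le\ell\|u\|_T$ for some $\ell$ and all $u,T$. Consider the inequality
\begin{equation}\label{eq:pass}
\ip{u}{\Sigma(u)}_T\ge\delta\|u\|_T^2+\epsilon\|\Sigma(u)\|_T^2\qquad\text{for all }u\in\Ltwoe,\ T\ge0 .
\end{equation}
The system is {\it passive} if \eqref{eq:pass} holds with $\delta=\epsilon=0$, {\it output strictly passive} if it holds with $\delta=0$ and some $\epsilon>0$, and {\it strictly passive} if it holds with some $\delta,\epsilon>0$. The {\it output passivity index} $\rho(\Sigma)$ is the supremum of the $\epsilon>0$ for which \eqref{eq:pass} holds with $\delta=0$; we set $\rho(\Sigma)=0$ if there are none. We use $1/0=\infty$ and $1/\infty=0$.

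The feedback interconnection of a system $\Sigma_1$ and an {\it environment} $\Sigma_2$ is
\begin{equation}\label{eq:FB}
u_1=e_1-y_2,\qquad u_2=e_2+y_1,\qquad y_1=\Sigma_1(u_1),\qquad y_2=\Sigma_2(u_2).
\end{equation}
A {\it solution} is a tuple of signals in $\Ltwoe$ satisfying \eqref{eq:FB}. We write $e=(e_1,e_2)$.

\begin{defn}
The gain $\gamma(\Sigma_1,\Sigma_2)\in[0,\infty]$ is the infimum of the $\gamma>0$ such that $\|(y_1,y_2)\|_T\le\gamma\|e\|_T$ for all solutions and all $T$. The gain $\gamma_0(\Sigma_1,\Sigma_2)$ is the infimum of the $\gamma>0$ such that $\|y_1\|_T\le\gamma\|e_1\|_T$ for all solutions with $e_2=0$ and all $T$. Their suprema over all passive $\Sigma_2$ are the {\it worst-case gains} $\Gamma(\Sigma_1)$ and $\Gamma_0(\Sigma_1)$.
\end{defn}

As in \cite{KS18}, the closed loop is thus treated as a relation, and well-posedness is not part of the definition of stability. Clearly $\Gamma_0\le\Gamma$.

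\begin{defn}\label{def:rec}
A system $\Sigma$ is {\it recurrent} if for all $u,v\in\Ltwoe$ and $T,L\ge0$
\[
\liminf_{\tau\to\infty}\ \big\|\Sigma(P_Tu+S_\tau v)(\tau+\cdot)-\Sigma(v)\big\|_L=0 .
\]
\end{defn}

A time-invariant or periodic system is recurrent if its memory fades in the sense that
\[
\int_\tau^{\tau+L}|\Sigma(P_Tu+S_\tau v)-\Sigma(S_\tau v)|^2dt\to0\qquad(\tau\to\infty)
\]
for each fixed $u,v,T,L$. No rate and no uniformity are needed. In particular, all bounded linear time-invariant or periodic systems are recurrent, since for them the difference is $\Sigma(P_Tu)\in\Ltwo$.

Our principal environments are the first-order linear systems $U_b$, for $b\in\Ltwoe$, given by
\begin{equation}\label{eq:Ub}
\dot x=b(t)^\top u_2,\qquad y_2=b(t)x,\qquad x(0)=0\in\Real .
\end{equation}
This is a unit mass attached through a variable transmission. It is lossless, since $\ip{u_2}{y_2}_t=\frac12x(t)^2$, and it is bounded if $b\in\Ltwo$. By the Cauchy--Schwarz inequality,
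\begin{equation}\label{eq:cont}
\|U_bv-U_cv\|_T\le(\|b\|_T+\|c\|_T)\,\|b-c\|_T\,\|v\|_T .
\end{equation}

Finally we fix one particular transmission, in the manner of Birkhoff's universal function \cite{Bir29}. Take a countable dense subset of $\Ltwo$ consisting of smooth functions with compact support in $(0,\infty)$. List it as $\phi_1,\phi_2,\dots$, with each element occurring infinitely often. Choose $L_k\ge k$ with $\operatorname{supp}\phi_k\subset(0,L_k)$, and put $\tau_1=1$, $\tau_{k+1}=\tau_k+L_k$ and $b^*=\sum_kS_{\tau_k}\phi_k$. Then $b^*$ is smooth, vanishes on $[0,1]$, and
\begin{equation}\label{eq:dense}
\liminf_{\tau\to\infty}\|b^*(\tau+\cdot)-b\|_T=0\qquad\text{for all }b\in\Ltwoe,\ T\ge0 .
\end{equation}
We write $U^*:=U_{b^*}$.

\section{Passivity as a necessary condition for recurrent systems}\label{sec:main}

A passive environment must have absorbed nonnegative energy at {\it every} time. This is a continuum of quadratic constraints, and we handle it by constructing environments directly. Call a pair $(v,z)$ of signals in $\Ltwoe$ {\it admissible} if for all $t\ge0$
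\[
\ip{v}{z}_t\ge0,\qquad\text{and}\qquad P_tv=0\ \Longrightarrow\ P_tz=0 .
\]
Every input-output pair of a passive system is admissible. The following proposition goes in the opposite direction.\footnote{Dividing a desired output by the state of a lossless integrator is the energy tank construction of robotics \cite{Str15,FS17}; here the tank must start empty. For causal linear contractions the corresponding interpolation problem was solved by Lance \cite{Lan69}.}

\begin{prop}\label{prop:int}
Let $(v,z)$ be admissible.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is $b\in\Ltwoe$ with $\|U_bv-z\|<\eta$.
\item[(b)] There is a passive system $R_{v,z}$ with $R_{v,z}(v)=z$. It is bounded if $v\notin\Ltwo$ or $z\in\Ltwo$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) If $v=0$ then $z=0$, and we take $b=0$. Otherwise let $t_0=\max\{t: P_tv=0\}$ and pick $t_1>t_0$. Put
\[
a=\|v\|_{t_1}>0,\qquad s(t)=\sqrt{2\ip{v}{z}_t+2a^2}\ \ge a,\qquad k=s(t_1)/a^2 .
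\]
Let $b=kv$ on $[0,t_1]$ and $b=z/s$ on $(t_1,\infty)$. With input $v$, the state of \eqref{eq:Ub} is $x(t)=k\|v\|_t^2$ for $t\le t_1$, so $x(t_1)=s(t_1)$. For $t>t_1$ we have $\dot s=v^\top z/s=\dot x$. Hence $x=s$ and $U_bv=z$ there. On the initial interval,
\[
\|U_bv\|_{t_1}=\frac{k^2a^3}{\sqrt3}=\frac{s(t_1)^2}{\sqrt3\,a}\le\frac{2}{\sqrt3}\big(\|z\|_{t_1}+a\big).
\]
Both $a$ and $\|z\|_{t_1}$ tend to $0$ as $t_1\downarrow t_0$, which proves (a).

(b) Let $\tau(w)=\sup\{t:P_tw=P_tv\}\in[0,\infty]$ and $R_{v,z}(w)=P_{\tau(w)}z$. This map is causal because $\min(t,\tau(w))$ depends only on $P_tw$. Admissibility gives $R_{v,z}(0)=0$ and $\ip{w}{R_{v,z}(w)}_t=\ip{v}{z}_{\min(t,\tau(w))}\ge0$. Boundedness is clear if $z\in\Ltwo$. If $v\notin\Ltwo$, it holds because $\tau(w)<\infty$ for all $w\in\Ltwo$.
\end{proof}

A first consequence is that one environment can represent all others.

\begin{thm}\label{thm:univ}
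For every system $\Sigma_1$, the suprema $\Gamma(\Sigma_1)$ and $\Gamma_0(\Sigma_1)$ are unchanged if $\Sigma_2$ ranges only over the $U_b$ with $b\in\Ltwo$. If $\Sigma_1$ is time-invariant, then
\[
\Gamma(\Sigma_1)=\gamma(\Sigma_1,U^*),\qquad\Gamma_0(\Sigma_1)=\gamma_0(\Sigma_1,U^*).
\]
\end{thm}

\begin{proof}
Take a solution of \eqref{eq:FB} with $\Sigma_2$ passive, and $T,\eta>0$. Proposition~\ref{prop:int}(a) gives $b$ with $\|U_bu_2-y_2\|_T<\eta$. Replacing $b$ by $P_Tb$, we may assume $b\in\Ltwo$. Keep $u_1,y_1,u_2,e_2$, and replace $y_2$ by $U_bu_2$ and $e_1$ by $u_1+U_bu_2$. The result is a solution with environment $U_b$, in which $y_2$ and $e_1$ have changed by less than $\eta$ on $[0,T]$. Letting $\eta\to0$, any gain bound valid for all these $U_b$ holds for the original solution. This proves the first claim.

By \eqref{eq:cont} and \eqref{eq:dense}, the same construction works with $c=b^*(\tau+\cdot)$ in place of $b$, for some $\tau\ge1$. We have $U^*S_\tau=S_\tau U_c$. If $\Sigma_1$ is time-invariant, shifting all signals by $\tau$ therefore gives a solution with environment $U^*$. Its norms on $[0,T+\tau]$ equal the previous ones on $[0,T]$, and $e_2=0$ is preserved. The second claim follows.
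\end{proof}

In particular, the uniform bounds over bounded passive environments assumed in \cite{KS18} mean exactly that $\Gamma(\Sigma_1)<\infty$, respectively $\Gamma_0(\Sigma_1)<\infty$.

\begin{remark}
For the gain $\gamma$, a smooth {\it time-invariant} lossless environment of order two does the same job. Let $\chi:\Real\to[0,1]$ be smooth, with $\chi(0)=0$, $\chi>0$ on $(0,\infty)$ and $\chi=1$ on $[1,\infty)$. Let $W$ be the system
\[
\dot\theta=\chi(\theta)+(1-\chi(\theta))|u_2|^2,\qquad\dot x=b^*(\theta)^\top u_2,\qquad y_2=b^*(\theta)x,
\]
started at the equilibrium $(0,0)$. An arbitrarily small and short pulse in $e_2$ moves $\theta$ into $(0,1)$, while $x,u_1,y_1$ remain zero. With $e=0$ afterwards, $\theta$ reaches $1$ in finite time and then grows at unit speed. Starting the signals of the last proof at the moment when $\theta=\tau$ shows that $\gamma(\Sigma_1,W)=\Gamma(\Sigma_1)$ for every time-invariant $\Sigma_1$.
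\end{remark}

An input that violates a passivity inequality may first deliver much energy to the system, and an initially empty environment cannot supply it. Recurrence lets us repeat the violation, so that this energy is needed only once. Repetition of a signal at distant times is the device of \cite{Sha91,MT93}.

\begin{lemma}\label{lem:rep}
Let $\Sigma$ be recurrent, $\delta\in\Real$, $\epsilon\ge0$, and $\sigma(u,y)=u^\top y-\delta|u|^2-\epsilon|y|^2$. Suppose that \eqref{eq:pass} fails. Then every input on a finite interval $[0,T]$ has a continuation $u\in\Ltwoe\setminus\Ltwo$ such that $y=\Sigma(u)$ satisfies
\[
\sup_{t\ge0}\int_0^t\sigma(u,y)<\infty .
\]
If $\delta\le0$, then in addition $y\notin\Ltwo$.
\end{lemma}

\begin{proof}
Choose $\bar u$, $\bar y=\Sigma(\bar u)$ and $L>0$ with $\int_0^L\sigma(\bar u,\bar y)<0$. By causality $\|\bar u\|_L>0$. If $\delta\le0$, then also $\|\bar y\|_L>0$. There are $\eta>0$ and $K<\infty$ such that $\|w-\bar y\|_L\le\eta$ implies
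\begin{equation}\label{eq:block}
\int_0^L\sigma(\bar u,w)\le0,\qquad\max_{t\le L}\int_0^t\sigma(\bar u,w)\le K,\qquad\|w\|_L\ge\tfrac12\|\bar y\|_L .
\end{equation}
Suppose $u$ is defined on $[0,T_j]$, where $T_0=T$. Continue it by $0$ up to a time $\tau\ge T_j$, and by $S_\tau\bar u$ up to $T_{j+1}=\tau+L$. By recurrence, $\tau$ can be chosen such that $w=y(\tau+\cdot)$ satisfies \eqref{eq:block}. By causality, later steps do not alter $y$ on $[0,T_{j+1}]$.

This defines $u\in\Ltwoe$. Where $u=0$ we have $\sigma\le0$, so \eqref{eq:block} gives $\int_T^t\sigma(u,y)\le K$ for all $t\ge T$. Each of the infinitely many repetitions adds $\|\bar u\|_L^2$ to $\|u\|^2$ and at least $\frac14\|\bar y\|_L^2$ to $\|y\|^2$.
\end{proof}

The first version of the converse theorem concerns $e_2=0$, which is the usual situation in physical interaction. It is our main result.

\begin{thm}\label{thm:main}
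Let $\Sigma_1$ be recurrent. Then
\[
\Gamma_0(\Sigma_1)=1/\rho(\Sigma_1),
\]
and this value, finite or not, is attained both by a bounded passive environment and by some $U_b$. Consequently the following are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma_1$ is output strictly passive;
\item[(ii)] $\Gamma_0(\Sigma_1)<\infty$;
\item[(iii)] $\gamma_0(\Sigma_1,\Sigma_2)<\infty$ for each bounded passive $\Sigma_2$;
\item[(iv)] $\gamma_0(\Sigma_1,U_b)<\infty$ for each $b\in\Ltwoe$.
\end{enumerate}
If $\Sigma_1$ is also time-invariant, then $\gamma_0(\Sigma_1,U^*)=1/\rho(\Sigma_1)$, so that (i)--(iv) are equivalent to $\gamma_0(\Sigma_1,U^*)<\infty$.
\end{thm}

\begin{proof}
Write $\rho=\rho(\Sigma_1)$. {\it Sufficiency} is the passivity theorem and does not use recurrence. If $0<\epsilon<\rho$, $\Sigma_2$ is passive and $e_2=0$, then
\[
\epsilon\|y_1\|_T^2\le\ip{u_1}{y_1}_T+\ip{u_2}{y_2}_T=\ip{e_1}{y_1}_T\le\|e_1\|_T\|y_1\|_T .
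\]
Hence $\Gamma_0(\Sigma_1)\le1/\rho$.

For {\it necessity} we may assume $\Sigma_1\ne0$, so that $\rho<\infty$. We construct $u$, $y=\Sigma_1(u)$, $z$ and times $T_k\to\infty$ such that $(y,z)$ is admissible and
\begin{equation}\label{eq:goal}
\|y\|_{T_k}\ge k,\qquad\|u+z\|_{T_k}\le(\rho+2/k)\,\|y\|_{T_k},\qquad k=1,2,\dots
\end{equation}
To start, choose $T_0$ and $u$ on $[0,T_0]$ with $\|y\|_{T_0}>0$, and let $z=0$ there. This secures the second condition for admissibility.

Suppose $u,z$ are defined on $[0,T_{k-1}]$, with $\ip{y}{z}_t\ge0$ there. Let $\epsilon=\rho+1/k$. By the definition of $\rho$, inequality \eqref{eq:pass} fails for this $\epsilon$ and $\delta=0$. Continue $u$ as in Lemma~\ref{lem:rep}. Since $y\notin\Ltwo$, there is $t'>T_{k-1}$ with $\int_{T_{k-1}}^{t'}|y|^2>0$. For a constant $c>0$ put
\[
z=cy\ \text{ on }(T_{k-1},t'],\qquad z=\epsilon y-u\ \text{ on }(t',\infty).
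\]
Then $\ip{y}{z}_t\ge0$ for $t\le t'$, and for $t>t'$
\[
\ip{y}{z}_t\ge c\int_{T_{k-1}}^{t'}|y|^2-\int_{t'}^t\big(u^\top y-\epsilon|y|^2\big).
\]
The last integral is bounded above in $t$ and does not depend on $c$. Fix $c$ so large that the right side is always nonnegative. Since $u+z=\epsilon y$ after $t'$ and $y\notin\Ltwo$, we have $\|u+z\|_t/\|y\|_t\to\epsilon$ as $t\to\infty$. So \eqref{eq:goal} holds for some $T_k\ge t'+1$. Discard the signals after $T_k$ and proceed to step $k+1$.

The environment $R_{y,z}$ is passive, and it is bounded because $y\notin\Ltwo$. With it, $u_1=u$, $e_1=u+z$, $e_2=0$ defines a solution. Hence \eqref{eq:goal} gives $\gamma_0(\Sigma_1,R_{y,z})\ge1/\rho$. Likewise, choose $b$ with $\|U_by-z\|<1$ and let $e_1=u+U_by$. Then $\|e_1\|_{T_k}\le(\rho+3/k)\|y\|_{T_k}$, so $\gamma_0(\Sigma_1,U_b)\ge1/\rho$. The equivalences follow, and the last assertion follows from Theorem~\ref{thm:univ}.
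\end{proof}

The second version allows both external signals. Its first equivalence is the passivity counterpart of the small-gain results under fading memory mentioned in the introduction.

\begin{thm}\label{thm:two}
For recurrent $\Sigma_1$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma_1$ is strictly passive;
\item[(ii)] $\Gamma(\Sigma_1)<\infty$;
\item[(iii)] $\gamma(\Sigma_1,\Sigma_2)<\infty$ for each bounded passive $\Sigma_2$;
\item[(iv)] $\gamma(\Sigma_1,U_b)<\infty$ for each $b\in\Ltwoe$.
\end{enumerate}
If $\Sigma_1$ is also time-invariant, they are equivalent to $\gamma(\Sigma_1,U^*)<\infty$.
\end{thm}

\begin{proof}
{\it Sufficiency.} Take a solution with $\Sigma_2$ passive, and let $r=\|(u_1,y_1)\|_T$. Since $y_2=e_1-u_1$,
\begin{equation}\label{eq:tri}
\big|\,\|(y_1,y_2)\|_T-r\,\big|\le\|e\|_T .
\end{equation}
Expanding $\ip{e_2+y_1}{e_1-u_1}_t\ge0$ gives
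\begin{equation}\label{eq:basic}
\max_{t\le T}\ip{u_1}{y_1}_t\le r\|e\|_T+\tfrac12\|e\|_T^2 .
\end{equation}
Under (i), the left side is at least $\epsilon r^2$ for a fixed $\epsilon>0$. Solving the quadratic inequality yields $r\le(\frac1\epsilon+\frac12)\|e\|_T$. So $\Gamma(\Sigma_1)\le\frac1\epsilon+\frac32$, and (ii)--(iv) hold.

{\it Necessity.} Suppose (i) fails. We construct $u$, $y=\Sigma_1(u)$ and an admissible pair $(v,z)$ in steps, starting from $T_0=0$. In step $k$ let $\lambda=1/k$, and continue $u$ beyond $T_{k-1}$ by Lemma~\ref{lem:rep} with $\delta=\epsilon=\lambda/(1+\lambda^2)$. On $(T_{k-1},T_{k-1}+1]$ let $v=z$ be a constant vector of length $c\ge1$. After that let
\[
v=y-\lambda u,\qquad z=\lambda y-u,
\]
which is the choice of signals in \cite[Lemma 1]{CL21}. There $v^\top z=-(1+\lambda^2)\sigma(u,y)$, so $\ip{v}{z}_t\ge0$ for all $t$ if $c$ is large enough. Also $e:=(u+z,v-y)$ equals $\lambda(y,-u)$ there. As $u\notin\Ltwo$, we can end the step at a time $T_k\ge T_{k-1}+1$ with
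\[
r_k:=\|(u,y)\|_{T_k}\ge k,\qquad\|e\|_{T_k}\le2r_k/k .
\]
The resulting pair $(v,z)$ is admissible, and $v\notin\Ltwo$. With the bounded passive environment $R_{v,z}$, the signals $u_1=u$, $u_2=v$ and $e$ define a solution. By \eqref{eq:tri}, $\gamma(\Sigma_1,R_{v,z})=\infty$. Using $U_b$ with $\|U_bv-z\|<1$ instead changes $e$ by less than $1$ in norm, so $\gamma(\Sigma_1,U_b)=\infty$ too. The last assertion follows from Theorem~\ref{thm:univ}.
\end{proof}

The third version concerns output strictly passive environments; for the linear time-invariant case see \cite{KK21}. For $\kappa>0$ let $U_{b,\kappa}$ be the damped system
\[
\dot x=b^\top(u_2-\kappa bx),\qquad y_2=bx,\qquad x(0)=0 .
\]
It is output strictly passive, since $\ip{u_2}{y_2}_t=\frac12x(t)^2+\kappa\|y_2\|_t^2$. Note that $U_{b,\kappa}(v+\kappa U_bv)=U_bv$. Letting $\kappa\to0$ and using Theorem~\ref{thm:univ}, we see that a {\it uniform} bound on $\gamma$ over output strictly passive environments is the same as $\Gamma(\Sigma_1)<\infty$. So only the non-uniform statement needs separate treatment.

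\begin{thm}\label{thm:three}
Let $\Sigma_1$ be recurrent. Then $\gamma(\Sigma_1,\Sigma_2)<\infty$ for each output strictly passive $\Sigma_2$ if and only if $\Sigma_1$ is passive and has finite gain. If $\Sigma_1$ is not passive, then for some environment $U_{b,\kappa}$ there is a solution with $e_2=0$, $e_1$ of compact support, and $y_1\notin\Ltwo$.
\end{thm}

\begin{proof}
{\it Sufficiency.} Let $\ell$ be the gain of $\Sigma_1$ and $0<\epsilon<\rho(\Sigma_2)$. Then $\|y_1\|_T\le\ell(\|e\|_T+\|y_2\|_T)$, and
\[
\epsilon\|y_2\|_T^2\le\ip{e_1}{y_1}_T+\ip{e_2}{y_2}_T\le\ell\|e\|_T^2+(\ell+1)\|e\|_T\|y_2\|_T .
\]
This bounds $\|y_2\|_T$, and hence $\|y_1\|_T$, by a fixed multiple of $\|e\|_T$.

{\it Necessity.} Finite gain of $\Sigma_1$ follows by taking $\Sigma_2=0$, so it suffices to prove the last assertion. If $\Sigma_1$ is not passive, then \eqref{eq:pass} fails for $\epsilon=0$ and some $\delta=-\kappa_0<0$. Take $u$ and $y\notin\Ltwo$ from Lemma~\ref{lem:rep}, and $t_1$ with $a=\|y\|_{t_1}>0$. There is $K>0$ such that
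\[
\int_{t_1}^t\big(u^\top y+\kappa|u|^2\big)\le K\qquad\text{for all }t\ge t_1,\ 0<\kappa\le\kappa_0 .
\]
Let $b=ky$ on $[0,t_1]$, with $k>0$ and $k^2a^4>2K$. With input $y$, the state of $U_{b,\kappa}$ obeys $\dot x=k|y|^2(1-\kappa kx)$ there. Hence $x(t_1)=(1-\exp(-\kappa k^2a^2))/(\kappa k)$, which tends to $ka^2$ as $\kappa\to0$. Fix $\kappa\le\kappa_0$ with $x(t_1)^2>2K$. For $t>t_1$ put
\[
x(t)=\Big(x(t_1)^2-2\int_{t_1}^t\big(u^\top y+\kappa|u|^2\big)\Big)^{1/2},\qquad b=-u/x .
\]
This $x$ is bounded away from zero, so $b\in\Ltwoe$. Differentiation gives $\dot x=b^\top(y-\kappa bx)$, so $x$ is the state of $U_{b,\kappa}$ for the input $y$. Thus $y_2=-u$ after $t_1$, and $e_1=u+y_2$ vanishes after $t_1$.
\end{proof}

We turn to the state space problem raised in \cite{KS18}. Consider
\begin{equation}\label{eq:ss}
\dot\xi=f(\xi)+g(\xi)u,\qquad y=h(\xi)+j(\xi)u,\qquad\xi\in\Real^n,
\end{equation}
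with $f,g,h,j$ locally Lipschitz, $f(0)=0$ and $h(0)=0$. Assume that solutions exist on $[0,\infty)$ for all initial states and all $u\in\Ltwoe$. Let $\Sigma_1$ be the time-invariant input-output map for $\xi(0)=0$. Its interconnection with $U^*$ is an ordinary differential equation with unique solutions. Recall that \eqref{eq:ss} is {\it zero-state detectable} if $u\equiv0$, $y\equiv0$ implies $\xi(t)\to0$.

\begin{cor}\label{cor:ss}
Suppose that \eqref{eq:ss} is zero-state detectable and that its trajectories for $u=0$ are bounded. Let $\gamma>0$. Then $\gamma_0(\Sigma_1,U^*)\le\gamma$ if and only if there is a function $H\ge0$ on the set of states reachable from $0$, with $H(0)=0$, such that along all trajectories in this set
\[
H(\xi(t))-H(\xi(0))\le\ip{u}{y}_t-\gamma^{-1}\|y\|_t^2 .
\]
\end{cor}

\begin{proof}
Such an $H$ gives $\rho(\Sigma_1)\ge1/\gamma$, and sufficiency follows. Conversely, let $\gamma_0(\Sigma_1,U^*)\le\gamma$. Then $\Gamma_0(\Sigma_1)\le\gamma$ by Theorem~\ref{thm:univ}, and $\Sigma_2=0$ shows that $\Sigma_1$ has finite gain.

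Consider the trajectory from $0$ with input $P_Tu$. It is bounded, so its $\omega$-limit set $\Omega$ is nonempty, closed and invariant under the unforced flow. Since $y\in\Ltwo$, we have $\int_\tau^{\tau+L}|h(\xi)|^2\to0$ as $\tau\to\infty$, for each $L$. By continuous dependence on the initial state, unforced trajectories starting in $\Omega$ have zero output. They therefore converge to $0$, so $0\in\Omega$. Thus $\xi(\tau_i)\to0$ for some $\tau_i\to\infty$. By continuous dependence again, the response to a fixed $v$ from the state $\xi(\tau_i)$ converges to $\Sigma_1(v)$ in $\|\cdot\|_L$. Hence $\Sigma_1$ is recurrent, and Theorem~\ref{thm:main} gives $\rho(\Sigma_1)\ge1/\gamma$.

Let $H(\bar\xi)$ be the required supply \cite{Wil72}, that is, the infimum of $\ip{u}{y}_t-\gamma^{-1}\|y\|_t^2$ over all trajectories from $0$ to $\bar\xi$, of any duration $t\ge0$. Then $H\ge0$ and $H(0)=0$, and the inequality follows by concatenating trajectories.
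\end{proof}

The next example shows that detectability cannot be dropped, or replaced by controllability. It also shows that time-invariance and finite gain, the hypotheses of \cite{KS17}, cannot replace recurrence in Theorem~\ref{thm:main}.

\begin{example}\label{ex:mass}
Consider a damped unit mass, initially at rest at $q=0$:
\[
\ddot q+\dot q+V'(q)=u,\qquad y=\dot q,\qquad V(q)=q^2\cos q .
\]
The energy $\frac12\dot q^2+V(q)$ has derivative at most $u^2/4$, and $V(q)\ge-q^2$. Hence on each finite interval $\dot q^2\le 2q^2+C$ for some $C$, and solutions exist for all time. Unforced motions are bounded, because $V(2\pi N)\to\infty$ as $|N|\to\infty$. The system is fully actuated and therefore controllable. It is not zero-state detectable, since it has other equilibria. The energy balance reads
\begin{equation}\label{eq:bal}
\ip{u}{y}_t=\|y\|_t^2+\tfrac12\dot q(t)^2+V(q(t)).
\end{equation}
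Moving the mass slowly to $q=N\pi$, with $N$ odd, brings the right side arbitrarily close to $-N^2\pi^2$. So the system is not passive; arbitrarily much energy can be extracted from it.

Nevertheless its worst-case gain satisfies $\Gamma_0\le9$. To see this, note first that
\begin{equation}\label{eq:V}
-V(q)\le80\max_{0\le r\le|q|}V(r).
\end{equation}
For $|q|\le\pi/2$ this is trivial. For $\pi/2<|q|\le2\pi$, use $4\pi^2<40$ and $V(1)>\frac12$. For $|q|>2\pi$, a multiple $r$ of $2\pi$ lies in $[|q|/2,|q|]$, and $V(r)\ge q^2/4$.

With a passive environment and $e_2=0$, we have $\ip{u_1}{y_1}_t\le\ip{e_1}{y_1}_t\le\frac12\|e_1\|_T^2+\frac12\|y_1\|_t^2$ for $t\le T$. By \eqref{eq:bal},
\[
\|y_1\|_t^2+2V(q(t))\le\|e_1\|_T^2\qquad(t\le T).
\]
The mass visits every point between $0$ and $q(T)$, and $V$ is even. So \eqref{eq:V} gives $-2V(q(T))\le80\|e_1\|_T^2$, and therefore $\|y_1\|_T^2\le81\|e_1\|_T^2$.
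\end{example}

\section{The converse theorem without recurrence}\label{sec:general}

In Example~\ref{ex:mass} energy can be extracted only after a comparable amount has been supplied. This suggests looking at the {\it peak} of the supplied energy instead of its final value. The next theorem confirms this for the gain $\gamma$. It plays the role for passivity that the conditional gain theorem of \cite{Fre04} plays for small gain.

\begin{thm}\label{thm:peak}
For an arbitrary system $\Sigma_1$ the following are equivalent:
\begin{enumerate}
\item[(i)] there is $\epsilon>0$ such that for all $u\in\Ltwoe$ and $T\ge0$, with $y=\Sigma_1(u)$,
\begin{equation}\label{eq:peak}
\max_{0\le t\le T}\ip{u}{y}_t\ge\epsilon\big(\|u\|_T^2+\|y\|_T^2\big);
\end{equation}
\item[(ii)] $\Gamma(\Sigma_1)<\infty$;
\item[(iii)] $\gamma(\Sigma_1,\Sigma_2)<\infty$ for each bounded passive $\Sigma_2$.
\end{enumerate}
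\end{thm}

\begin{proof}
{\it Sufficiency} of (i) follows from \eqref{eq:tri} and \eqref{eq:basic} as before.

For {\it necessity}, suppose (i) fails. For $k=1,2,\dots$ in turn, choose $u,y,T$ (depending on $k$) such that $M(T)<r^2/k^2$, where
\[
E(t)=\ip{u}{y}_t,\qquad M(t)=\max_{s\le t}E(s),\qquad r=\|(u,y)\|_T>0 .
\]
The function $M$ is nondecreasing and absolutely continuous. Let $A=\{t\le T:M(t)=E(t)\}$. Then $\dot M=0$ on $[0,T]\setminus A$, and $u^\top y=\dot M\ge0$ almost everywhere on $A$.

Put $p=(u+y)/2$ and $q=(u-y)/2$, so that $u^\top y=|p|^2-|q|^2$. Let $d=(1-|q|/|p|)p$ at the points of $A$ where $p\ne0$, and $d=0$ elsewhere. Almost everywhere on $A$,
\[
(y-d)^\top(u-d)=|p-d|^2-|q|^2=0,\qquad|d|^2=(|p|-|q|)^2\le u^\top y .
\]
Consequently
\[
\|d\|_T^2\le M(T),\qquad\ip{y-d}{d-u}_t=M(t)-E(t)\ge0\quad(t\le T).
\]
Let $z_k=P_T(d-u)$, and let $\nu$ be a measurable function with $|\nu|=1$ and $\nu^\top z_k=|z_k|$. Put $v_k=y-d+\theta\nu$, with $0<\theta\le r/(k\sqrt T)$.

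Write $w\sim w'$ if $P_tw=P_tw'$ for some $t>0$. This is an equivalence relation, and different $\theta$ give inequivalent signals. So we can choose $\theta$ such that $v_k$ is equivalent to none of $0,v_1,\dots,v_{k-1}$. Then $(v_k,z_k)$ is admissible and $z_k\in\Ltwo$.

Define $\Sigma_2(w)=R_{v_k,z_k}(w)$ if $w\sim v_k$, and $\Sigma_2(w)=0$ if there is no such $k$. The class of $w$ is determined by $P_tw$ for any $t>0$, so $\Sigma_2$ is causal. It is bounded and passive by Proposition~\ref{prop:int}(b). For each $k$, the signals $u_1=u$, $u_2=v_k$ define a solution with $e=(d,\theta\nu-d)$ on $[0,T]$. Thus $\|e\|_T\le3r/k$, and \eqref{eq:tri} gives $\gamma(\Sigma_1,\Sigma_2)=\infty$.
\end{proof}

For linear systems, condition \eqref{eq:peak} takes a much more explicit form. Every linear system with finite gain $\ell$ can be written as $G+\Delta$, with $G=-\ell I$ and $\Delta$ passive. Hence the next theorem addresses the problem posed for the class $G+\Delta$ in \cite{KS18}. The use of finite partitions, and the compactness argument, follow Ringrose's description of the radical of a nest algebra \cite{Rin65}. The role of $t=\infty$ is analogous to that of the asymptotic gain in \cite{Sha91}.

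\begin{thm}\label{thm:ltv}
A linear system $\Sigma_1$ satisfies the conditions of Theorem~\ref{thm:peak} if and only if it has finite gain and there are $\delta>0$ and $0=t_0<t_1<\dots<t_N=\infty$ such that
\begin{equation}\label{eq:piece}
\ip{u}{\Sigma_1u}\ge\delta\|u\|^2
\end{equation}
for every $u\in\Ltwo$ that vanishes outside one of the intervals $(t_{i-1},t_i)$.
\end{thm}

\begin{proof}
{\it Sufficiency.} Let $\ell$ be the gain. To prove \eqref{eq:peak} we may assume $u=P_Tu$. Let $M$ denote its left side, $u^i$ the part of $u$ on $(t_{i-1},t_i)$, and $a_i=\|u\|_{t_i}$. By linearity and causality,
\begin{align*}
M\ge\ip{u}{y}_{t_i}&=\ip{u}{y}_{t_{i-1}}+\ip{u^i}{\Sigma_1P_{t_{i-1}}u}+\ip{u^i}{\Sigma_1u^i}\\
&\ge-\ell a_{i-1}^2-\ell a_{i-1}\|u^i\|+\delta\|u^i\|^2\\
&\ge\frac\delta2\|u^i\|^2-\Big(\ell+\frac{\ell^2}{2\delta}\Big)a_{i-1}^2 .
\end{align*}
Hence $a_i^2\le2M/\delta+(1+\ell/\delta)^2a_{i-1}^2$, with $a_0=0$. So $\|u\|^2\le CM$, where $C$ depends only on $\delta,\ell,N$. Since $\|y\|_T\le\ell\|u\|_T$, \eqref{eq:peak} follows.

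{\it Necessity.} By \eqref{eq:peak}, $\epsilon\|y\|_T^2\le\|u\|_T\|y\|_T$, so the gain $\ell$ is finite. Call an open interval $J\subset(0,\infty)$ {\it good} if \eqref{eq:piece} holds for some $\delta>0$ and all $u\in\Ltwo$ vanishing outside $J$. Subintervals of good intervals are good.

Suppose that every $t\in[0,\infty)$ is the left endpoint of a good interval, and every $t\in(0,\infty]$ is the right endpoint of one. Each $t$, together with its one or two intervals, forms an open neighborhood of $t$ in the compact space $[0,\infty]$. Take a finite subcover. The endpoints of the good intervals involved form the required partition.

Otherwise there are $t^*\in[0,\infty]$ and a side of $t^*$ on which no interval with endpoint $t^*$ is good. In any such interval, the functions of compact support are dense in $\Ltwo$, and $\Sigma_1$ is continuous. Moving towards $t^*$, we can therefore choose unit vectors $u^1,u^2,\dots$, supported in pairwise disjoint compact intervals $J_k$, with $\ip{u^k}{\Sigma_1u^k}\le2^{-k}$.

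The $u^k$ are orthonormal, so both $u^k$ and $\Sigma_1u^k$ tend weakly to zero. Weak convergence of a bounded sequence is uniform on compact sets, and $\{P_tw:0\le t\le\infty\}$ is compact for each $w\in\Ltwo$. Hence, for fixed $i$,
\[
c_{ik}:=\sup_{t\ge0}\big(|\ip{u^i}{\Sigma_1u^k}_t|+|\ip{u^k}{\Sigma_1u^i}_t|\big)\to0\qquad(k\to\infty).
\]
Passing to a subsequence, we may assume $\sum_{i<k}c_{ik}\le1$. Let $u=u^1+\dots+u^n$. A given $t$ lies in at most one $J_k$, and for that index $\ip{u^k}{\Sigma_1u^k}_t\le\ell$. For every other index this quantity is at most $2^{-k}$. Thus $\ip{u}{\Sigma_1u}_t\le\ell+2$ for all $t$, while $\|u\|^2=n$. For large $n$ this contradicts \eqref{eq:peak}.
\end{proof}

\begin{example}
Let $\Sigma_1=I+3S_1P_1$, which adds one echo of the first time unit of the input. Inequality \eqref{eq:piece} holds with $\delta=1$ on $(0,1)$ and on $(1,\infty)$. Hence $\Gamma_0(\Sigma_1)\le\Gamma(\Sigma_1)<\infty$. But $\Sigma_1$ is not passive: for the scalar input $u=\mathbf 1_{[0,1]}-\mathbf 1_{[1,2]}$ we get $\ip{u}{\Sigma_1u}=-1$.

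This system equals $G+\Delta$, with $G=-2I$ and the passive $\Delta=3(I+S_1P_1)$. It therefore contradicts the necessity part of all three converse passivity theorems of \cite{KS18} for time-varying $\Delta$. The step that fails there is the absorption of $\Delta$ into the environment, because the transformed environments do not exhaust the passive ones.
\end{example}

Finally, the worst-case gain for $e_2=0$ can be determined exactly for every system. For a signal $y$, let $t_y=\sup\{t:P_ty=0\}$.

\begin{thm}\label{thm:exact}
Let $\Sigma_1$ be an arbitrary system and $\gamma>0$. Then $\Gamma_0(\Sigma_1)\le\gamma$ if and only if for all $u\in\Ltwoe$, with $y=\Sigma_1(u)$, and all $T>t_y$,
\begin{equation}\label{eq:exact}
\gamma^{-2}\|y\|_T^2\le\|u\|_{t_y}^2+\sup_w\int_0^T\big(2w\,u^\top y-w^2|y|^2\big)\,dt ,
\end{equation}
where $w$ ranges over the nonnegative nonincreasing scalar step functions.
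\end{thm}

\begin{proof}
Fix $u$ and $T>t_y$. By Proposition~\ref{prop:int}(b), the solutions with $u_1=u$, $e_2=0$ and some passive environment are exactly those with $e_1=u+z$ and $(y,z)$ admissible. It suffices to show that the infimum of $\|u+z\|_T^2$ over these $z$ is the right side of \eqref{eq:exact}.

Admissibility forces $z=0$ on $[0,t_y]$, which accounts for the first term. We may take $z=0$ after $T$. In $\Ltwo(t_y,T)$, let $\mathcal K$ be the closed convex cone generated by the $P_ty$; it is the closure of the set of all $wy$. Admissibility says that $-z$ lies in the polar cone $\mathcal K^\circ$. Moreau's theorem \cite{Mor62} states that every vector in a real Hilbert space is the orthogonal sum of its projections onto a closed convex cone and onto its polar. So, with norms taken on $(t_y,T)$,
\[
\operatorname{dist}(u,\mathcal K^\circ)^2=\|u\|^2-\operatorname{dist}(u,\mathcal K)^2=\sup_w\big(2\ip{u}{wy}-\|wy\|^2\big),
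\]
which is the second term.
\end{proof}

Dropping the first term on the right of \eqref{eq:exact} and taking $w\equiv1/\gamma$ gives the classical condition $\ip{u}{y}_T\ge\gamma^{-1}\|y\|_T^2$. Theorem~\ref{thm:main} says that for recurrent systems nothing is lost by doing so.

\section{Conclusions}\label{sec:concl}

For recurrent nonlinear systems we proved that finite gain with each passive environment requires output strict passivity, and that the passivity theorem gives the exact worst-case gain for $e_2=0$. For time-invariant systems one fixed first-order lossless environment is a worst case. Without recurrence passivity is not necessary, and Theorems~\ref{thm:peak}, \ref{thm:ltv} and \ref{thm:exact} give the conditions that replace it.

We do not know whether a single smooth time-invariant environment can replace $U^*$ when $e_2=0$, or whether \eqref{eq:exact} has a form as explicit as Theorem~\ref{thm:ltv} for linear time-varying systems. The regularity of the storage function in Corollary~\ref{cor:ss} is also left open.

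\begin{thebibliography}{99}
\small

\bibitem{Bir29} G.~D. Birkhoff, D\'emonstration d'un th\'eor\`eme \'el\'ementaire sur les fonctions enti\`eres, {\it C. R. Acad. Sci. Paris} 189 (1929), 473--475.

\bibitem{CH88} J.~E. Colgate and N. Hogan, Robust control of dynamically interacting systems, {\it Int. J. Control} 48 (1988), 65--88.

\bibitem{CL21} S. Cyrus and L. Lessard, Generalized necessary and sufficient robust boundedness results for feedback systems, arXiv:2101.01900.

\bibitem{FS17} G.~A. Folkertsma and S. Stramigioli, Energy in robotics, {\it Found. Trends Robotics} 6 (2017), 140--210.

\bibitem{Fre04} R.~A. Freeman, Conditional gain is necessary and sufficient for the robust stabilization of nonlinear systems, {\it Proc. 43rd IEEE Conf. Decision and Control}, 2004.

\bibitem{KK21} S.~Z. Khong and C.-Y. Kao, Converse theorems for integral quadratic constraints, {\it IEEE Trans. Automat. Control} 66 (2021), 3695--3701.

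\bibitem{KK22} S.~Z. Khong and C.-Y. Kao, Addendum to ``Converse theorems for integral quadratic constraints'', {\it IEEE Trans. Automat. Control} 67 (2022), 539--540.

\bibitem{KS17} S.~Z. Khong and A. van der Schaft, Converse passivity theorems, {\it IFAC World Congress}, 2017; arXiv:1701.00249.

\bibitem{KS18} S.~Z. Khong and A. van der Schaft, On the converse of the passivity and small-gain theorems for input-output maps, {\it Automatica} 97 (2018), 58--63. We refer to arXiv:1707.00148, version of June 25, 2018.

\bibitem{Lan69} E.~C. Lance, Some properties of nest algebras, {\it Proc. London Math. Soc.} (3) 19 (1969), 45--68.

\bibitem{MT93} A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, {\it J. Math. Systems Estim. Control} 3 (1993), 301--319.

\bibitem{Mor62} J.-J. Moreau, D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires, {\it C. R. Acad. Sci. Paris} 255 (1962), 238--240.

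\bibitem{Rin65} J.~R. Ringrose, On some algebras of operators, {\it Proc. London Math. Soc.} (3) 15 (1965), 61--83.

\bibitem{Sch17} A. van der Schaft, {\it $L_2$-Gain and Passivity Techniques in Nonlinear Control}, 3rd ed., Springer, 2017.

\bibitem{Sha91} J.~S. Shamma, The necessity of the small-gain theorem for time-varying and nonlinear systems, {\it IEEE Trans. Automat. Control} 36 (1991), 1138--1147.

\bibitem{SZ93} J.~S. Shamma and R. Zhao, Fading-memory feedback systems and robust stability, {\it Automatica} 29 (1993), 191--200.

\bibitem{Str15} S. Stramigioli, Energy-aware robotics, in {\it Mathematical Control Theory I}, Springer, 2015, 37--50.

\bibitem{Wil72} J.~C. Willems, Dissipative dynamical systems, Part I: General theory, {\it Arch. Rational Mech. Anal.} 45 (1972), 321--351.

\end{thebibliography}

\end{document}
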